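# Fixed Budgets Are Distribution-Free Minimax for Percentile-Normalized Inference-Time Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive versions of Best-of-$N$ use the observed rewards to decide how many responses to generate. Kalayci, Raman and Dughmi (2025) treat this as a Pandora's Box problem and score a response by its Bradley–Terry acceptance rate against the unknown $\alpha$-percentile of the reward. We determine what adaptivity is worth under this utility, measured by the worst-case additive gap to Weitzman's policy.

Over unrestricted reward distributions it is worth nothing. For any number of models and any costs, every stopping and routing policy is matched by a possibly random budget, chosen in advance, that has no larger expected cost on any prompt and no larger worst-case gap. For one model with cost $c\le(1-\alpha)\alpha^{1/(1-\alpha)}$, ordinary Best-of-$N$ with $N=\lceil\log_\alpha(c/(1-\alpha))\rceil$ is exactly minimax.

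Adaptivity does help when rewards are known to lie in $[0,R]$. Consider $k$ models of equal cost, with $\Gamma=kc/(1-\alpha)<e^{-1/k}$ fixed, $1-\alpha\le 1/R$ and $R\to\infty$. The minimax gap then drops by $(2\pi^2+o(1))\Gamma(\ln R/R)^2$ if $k=1$, and by four times as much if $k\ge2$. A two-batch policy attains these constants. For fixed $\alpha$ and generic small $c$, the drop is $e^{-\Theta(\sqrt R)}$.

## 1 Introduction

Best-of-$N$ sampling draws $N$ responses from a large language model (LLM) and returns the one that a reward model scores highest. It spends the same amount on every prompt, so it is natural to try to improve on it by watching the rewards and stopping when further samples look unprofitable.

Kalayci, Raman and Dughmi (2025) develop this idea through the Pandora's Box problem. Their theory assumes a known family of reward distributions, because the gap in raw reward is unbounded without one. Their practical method replaces raw rewards by a utility in $[0,1]$: the Bradley–Terry acceptance rate against a high percentile of the prompt's own reward distribution. They report savings of 15–35% over Best-of-$N$, and ask whether adaptive methods can also route queries among several models.

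This normalization has a consequence that their analysis does not use. The utility is bounded, and its maximum is attained with probability at least $1-\alpha$. The minimax problem over *all* reward distributions is therefore meaningful. We solve it, and then measure how the answer changes when the reward range is bounded. Our results concern the worst case. They are compatible with the reported savings, and they limit the guarantees that any refinement of the method can have.

**Our Contributions.**

1. **Adaptivity has no distribution-free value.** For any ensemble and any costs, a possibly random allocation chosen in advance is minimax over unrestricted reward distributions (Theorem 4). This covers all stopping rules, cascades and routers that learn about a prompt only through sampled rewards.

2. **The minimax value and the price of saving samples.** For equal and sufficiently small costs, we give the minimax gap exactly and show that a deterministic Best-of-$N$ attains it (Theorem 5). Over a range of smaller budgets, lowering the expected budget on a single prompt harms the worst case at least as much as lowering it on all prompts (Corollary 6).

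3. **Matching bounds for a large bounded range.** For equal and sufficiently small costs, we find the advantage of adaptivity for rewards in $[0,R]$ as $R\to\infty$. We obtain the sharp constant when $1-\alpha\le1/R$ (Theorem 7), and the order of the exponent when $\alpha$ is fixed and the optimal $N$ is unique (Theorem 8).

### 1.1 Related Works

**Adaptive Best-of-$N$.** Besides Kalayci et al. (2025), Raman et al. (2025) and Jacobson et al. (2026) propose adaptive methods, both using two batches. Sriraman and Block (2026) prove near-optimality of Best-of-$N$ for win rate under an imperfect reward model. Their question is which response to select, and ours is how many to generate.

**Stopping with an Unknown Distribution.** Martinsek (1984) approximates the optimal rule for exponential rewards with unknown mean. Samuels (1981) and Correa et al. (2019) show, in problems without recall, that observed values can be no more useful than ranks in the worst case. Schlag and Zapechelnyuk (2021) study prior-free search in which the searcher sees the payoff of each draw. Here the payoff is hidden, since it depends on an unknown percentile.

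The closest result is due to Bae (2026), who builds on the sequential invariance theorem of Kiefer (1957). There the objective is the raw best value and each law is known up to location. A static split across inputs, with adaptive stopping within each input, approaches the minimax value. For exponential laws of equal scale, equal allocation is exactly minimax. That mechanism also yields our one-model lower bound (Remark 15). We treat arbitrary unknown laws, several models serving one prompt, and the gap to an informed policy. Bae leaves open the case of locations with limited spread. Theorems 7 and 8 address the analogous question for our objective.

**Techniques.** Placing a little mass above the existing rewards is a standard lower-bound device for max bandits (David and Shimkin, 2016). The small advantage that numerical values give over ranks goes back to Cover (1987), and Gravin et al. (2023) quantify it for ordinal objectives. The constant $\pi^2$ arises much as it does in estimating a bounded normal mean (Levit, 1980; Bickel, 1981). Our two-batch policy uses signed weights to extrapolate to a larger sample, an idea from Good and Toulmin (1956) and Orlitsky et al. (2016).

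## 2 Preliminaries

### 2.1 Notation

Fix a percentile $\alpha\in(0,1)$ and put $p=1-\alpha$. There are $k\ge1$ models, and one generation from model $i$ costs $c_i>0$. A prompt determines an *instance* $\mathbf D=(D_1,\dots,D_k)$, where $D_i$ is the reward distribution of model $i$. Each $D_i$ is an arbitrary probability measure on $\mathbb R$, and all draws are independent. We write
$$q_i(x)=\mathbb P_{v\sim D_i}[v\ge x],\qquad \mathbf q(x)=(q_1(x),\dots,q_k(x)),\qquad [z]_+=\max\{z,0\}.$$

### 2.2 Percentile-Normalized Utility and Policies

**Definition 1 (Benchmark and utility).** The *benchmark* of an instance is $\kappa=\max\{x:\max_i q_i(x)\ge p\}$. The *utility* of reward $v$ is
$$u_\kappa(v)=\psi(v-\kappa),\qquad \psi(z)=\min\Big\{1,\frac{2}{1+e^{-z}}\Big\}.$$

For $k=1$ this is the acceptance rate of Kalayci et al. (2025). For ensembles we use the highest of the models' percentiles. Note that $e^{-L}\le\psi(-L)\le2e^{-L}$ for $L\ge0$.

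**Definition 2 (Policies and fixed allocations).** A *policy* $S$ repeatedly chooses a model to sample or stops. It may use $\alpha$, the costs, past rewards and private randomness. Let $T_i$ be its number of draws from model $i$, let $M$ be its best reward, and let $C_S(\mathbf D)=\mathbb E\sum_i c_iT_i$. If it draws nothing, then $M=-\infty$ and its utility is $0$. A *fixed allocation* is a policy that chooses $\mathbf T=(T_1,\dots,T_k)$, possibly at random, before seeing any reward.

### 2.3 Weitzman's Policy and the Minimax Gap

The fair-cap value $\tau_i$ of model $i$ solves $\mathbb E_{v\sim D_i}[u_\kappa(v)-\tau_i]_+=c_i$. When the instance is known, it is optimal to sample the model with the largest fair cap until the utility reaches that cap, or to draw nothing if all caps are negative (Weitzman, 1979). The expected net payoff is
$$W(\mathbf D)=\max\{0,\tau_1,\dots,\tau_k\}.$$

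**Definition 3 (Minimax gap).** Let
$$\operatorname{Gap}_S(\mathbf D)=W(\mathbf D)-\mathbb E\,u_\kappa(M)+C_S(\mathbf D),$$
with value $+\infty$ if $C_S(\mathbf D)=\infty$. Put $\operatorname{Gap}(S)=\sup_{\mathbf D}\operatorname{Gap}_S(\mathbf D)$ and $V=\inf_S\operatorname{Gap}(S)$. Define $V_R$ in the same way, with the supremum restricted to instances supported on $[0,R]$. In that case the policy may depend on $R$.

Drawing nothing shows that $0\le V_R\le V\le1$.

## 3 Pandora's Box with Unrestricted Reward Distributions

Suppose for a moment that utility is binary and that model $i$ succeeds with probability $q_i$. Weitzman's payoff and the gap of an allocation $\mathbf n$ are then
$$w(\mathbf q)=\max_i\Big[1-\frac{c_i}{q_i}\Big]_+,\qquad g(\mathbf n,\mathbf q)=w(\mathbf q)-1+\prod_i(1-q_i)^{n_i}+\sum_i c_in_i .$$
A model with $q_i=0$ contributes $0$ to the maximum, and $0^0=1$. The percentile benchmark restricts $\mathbf q$ to
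$$Q=\{\mathbf q\in[0,1]^k:\max_iq_i\ge p\}.$$

### 3.1 Main Theoretical Result

The adaptive problem has the same value as this game without observations.

**Theorem 4 (Fixed allocations are minimax).** *Let $k$, $\alpha$ and $c_1,\dots,c_k$ be arbitrary. For every policy $S$ there is a fixed allocation $A$ such that*
$$\operatorname{Gap}(A)\le\operatorname{Gap}(S)\qquad\text{and}\qquad C_A(\mathbf D)\le C_S(\mathbf D)\ \text{ for every instance }\mathbf D.$$
*Moreover,*
$$V=\min_A\max_{\mathbf q\in Q}\mathbb E_A\,g(\mathbf T,\mathbf q),$$
*where $A$ ranges over fixed allocations. For every integer $J\ge1$ we have $V-V_R\le 2/J+2e^{-R/J}$.*

The idea is to take an instance on which $S$ is nearly at its cheapest and add a rare, much better reward. Until that reward appears, $S$ behaves as before, so it misses the reward exactly as often as a fixed allocation would. It cannot make up for this by spending less on the new instance, because the old one was already nearly the cheapest. The proof is in Appendix A.1.

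### 3.2 Example: Models of Equal Cost

For the rest of the main text, $c_i=c$ for all $i$. Define
$$\Gamma=\frac{kc}{p},\qquad f(n)=\alpha^n+kcn-\frac cp,\qquad N=\min\{n\in\mathbb Z_{\ge0}:\alpha^n\le\Gamma\}.$$
Since $f(n+1)-f(n)=p(\Gamma-\alpha^n)$, the integer $N$ minimizes $f$ over the nonnegative integers. By *Best-of-$n$* we mean drawing $n$ responses from each model.

**Theorem 5 (The minimax value).**

*(a) If $kNp\ge1$, then $V=f(N)$ and Best-of-$N$ is minimax among all policies.*

*(b) For all $k,\alpha,c$, with $y=\min\{\Gamma,e^{-1/k}\}$,*
$$\Big|V-y\Big(\ln\frac1y+1-\frac1k\Big)\Big|\le\max\{p,\,e^{1/k}kc\}.$$

In particular, for fixed $k$, we have $V\to e^{-1/k}$ when $p,c\to0$ with $\Gamma\ge e^{-1/k}$. For one model, the condition in (a) holds whenever $c\le p\alpha^{1/p}$.

**Corollary 6 (Price of saving on one prompt).** *Let $n$ be an integer with $1/(kp)\le n\le N$. If a policy uses at most $kn$ generations in expectation on even one instance, its worst-case gap is at least $f(n)$. Best-of-$n$ has worst-case gap exactly $f(n)$.*

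Both results are proved in Appendix A.2. The table evaluates them for one model, $\alpha=0.99$, and the four costs in the profit experiment of Kalayci et al. (2025).

| $c$ | Minimax $N$ | Minimax gap $V$ | $n=\lceil0.65N\rceil$ | $f(n)$ |
|---|---|---|---|---|
| 0.002 | 161 | 0.320 | 105 | 0.358 |
| 0.001 | 230 | 0.229 | 150 | 0.271 |
| 0.0004 | 321 | 0.128 | 209 | 0.166 |
| 0.0002 | 390 | 0.078 | 254 | 0.109 |

With $k=1$ and $\alpha=0.99$, Weitzman's policy uses at most $100$ generations in expectation. A policy that is equally economical on even one prompt therefore has worst-case gap at least $f(100)=0.99^{100}\approx0.366$, however small $c$ is. The minimax gap, in contrast, tends to $0$ with $c$.

## 4 The Value of Adaptivity for Bounded Rewards

### 4.1 Matching Upper and Lower Bounds

The proof of Theorem 4 needs room above the current rewards. A moderate range already gives most of the lower bound. For $k=1$, $\alpha=0.99$ and $c=0.001$, Remark 12 shows that $V_{20}\ge0.21$, compared with $V\approx0.229$.

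A fixed allocation has worst-case gap at least $V-2e^{-R}$ on $[0,R]$, by Lemma 11 with $J=1$. Adaptive policies gain much more from a large known range.

**Theorem 7 (Sharp advantage for high percentiles).** *Fix $k\ge1$ and $\Gamma\in(0,e^{-1/k})$, and let every model have cost $c=\Gamma p/k$. As $R\to\infty$, uniformly over $0<p\le1/R$,*
$$V-V_R=(1+o(1))\,\Gamma\Big(\frac{\ln R}{R}\Big)^2\cdot\begin{cases}2\pi^2,&k=1,\\ 8\pi^2,&k\ge2.\end{cases}$$
*The same asymptotics hold if policies must use two batches and sample all models equally often.*

Thus routing contributes nothing even to the second-order term. Some condition relating $p$ and $R$ is necessary. When $p$ is fixed, the integrality of the budget eventually matters and the rate changes.

**Theorem 8 (Advantage for a fixed percentile).** *Fix $k$, $\alpha$ and a common cost $c$ such that $N\ge\max\{2,1/(kp)\}$ and $\alpha^N<\Gamma$. Then $V-V_R=\exp(-\Theta(\sqrt R))$ as $R\to\infty$.*

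The proofs are in Appendices A.3 and A.4.

### 4.2 The Adaptive Algorithm

A *round* draws one response from each model, and its reward is the best of the $k$ rewards. Let $\ell=\ln(1/\alpha)$ and let $\nu$ be the real minimizer of $f$. The policy behind Theorem 7 adjusts the number of rounds slightly around $\nu$. It spends less on average when the reward distribution is higher.

> **Algorithm 1: Two-Batch Best-of-$N$**
>
> **Parameters:** weights $a_0,\dots,a_d$ with sum $1$; an increasing function $h$ on $[0,R]$.
>
> 1. Run $m=\lfloor\nu/2\rfloor$ rounds. Let $X_0\ge\dots\ge X_d$ be the $d+1$ largest round rewards.
> 2. Set $H=\sum_{j=0}^da_jh(X_j)$.
> 3. Round $\nu-H/\ell$ randomly to an adjacent integer $T$, preserving its mean.
> 4. Run $T-m$ more rounds and return the best response from both batches.

Appendix A.3 specifies the parameters. The weights have both signs. They make $\mathbb EH$ depend almost entirely on the top $p$ fraction of round rewards, although the first batch misses that fraction with constant probability. The function $h$ is a scaled cotangent. It balances a gain proportional to $h'$ against a loss proportional to $h^2$ from moving away from the best fixed budget.

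The factor of four comes from constant rewards. For one model, a constant reward is also nearly a worst case for Best-of-$N$, so an improved policy can hardly raise its budget at the bottom of the range. For $k\ge2$ that instance has slack, and the budget can move in both directions.

## 5 Discussion

Under percentile normalization, a better worst-case guarantee than that of the best fixed allocation requires prior information about the rewards. A large known range supplies little of it. Three questions remain. **(1) Intermediate percentiles:** we do not determine the transition between Theorems 7 and 8. **(2) Unequal costs:** Theorem 4 covers them, but the sharp bounded-range term is open. **(3) Moderate ranges:** Theorems 7 and 8 are asymptotic, and we do not know $V_R$ exactly at ranges such as $R=20$.

## References

- J. Bae. Allocating restarts across instances: the no-information ceiling and the value of knowing the optimum. arXiv:2612.07517, 2026.
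- P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 1981.
- J. Correa, P. Dütting, F. Fischer and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. *EC*, 2019.
- T. M. Cover. Pick the largest number. In *Open Problems in Communication and Computation*, 1987.
- Y. David and N. Shimkin. PAC lower bounds and efficient algorithms for the max $K$-armed bandit problem. *ICML*, 2016.
- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.
- A. Jacobson, Q. Xie and P. I. Frazier. Latency-aware adaptive Best-of-$N$. arXiv:2611.07453, 2026.
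- Y. Kalayci, V. Raman and S. Dughmi. Optimal stopping vs Best-of-$N$ for inference time optimization. arXiv:2510.01394, 2025.
- J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics*, 1957.
- B. Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 1980.
- A. T. Martinsek. Approximations to optimal stopping rules for exponential random variables. *Annals of Probability*, 1984.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- V. Raman, H. Asi and S. Kale. AdaBoN: adaptive Best-of-$N$ alignment. arXiv preprint, 2025.
- S. M. Samuels. Minimax stopping rules when the underlying distribution is uniform. *Journal of the American Statistical Association*, 1981.
- K. H. Schlag and A. Zapechelnyuk. Robust sequential search. *Theoretical Economics*, 2021.
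- V. Sriraman and A. Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.
- M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

## A Missing Proofs

### A.1 Proof of Theorem 4

We begin with three helper lemmas. For a given instance, let $\mu$ be the probability measure on $(-\infty,\kappa]$ whose CDF is $u_\kappa$. Let $r_i=\mathbb P_{D_i}[u_\kappa(v)\ge\tau_i]$. Since $c_i>0$, we have $r_i>0$ and $\tau_i<1$.

**Lemma 9 (Reduction to thresholds).** *For every policy that stops almost surely, and every model $i$,*
$$1-\mathbb E\,u_\kappa(M)=\int\mathbb P[M<x]\,\mu(dx),\qquad \tau_i\le\int\frac{\min\{q_i(x),r_i\}-c_i}{r_i}\,\mu(dx).\tag{1}$$
*Furthermore, $w(\mathbf q(\kappa))\le W\le\int w(\mathbf q(x))\,\mu(dx)$.*

*Proof.* We have $u_\kappa(v)=\int\mathbf 1\{v\ge x\}\,\mu(dx)$, which gives the identity. Let $E=\{u_\kappa(v)\ge\tau_i\}$. The fair-cap equation says that
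$$r_i\tau_i=\mathbb E_{D_i}[u_\kappa(v)\mathbf 1_E]-c_i=\int\mathbb P_{D_i}[v\ge x,\,E]\,\mu(dx)-c_i,$$
which gives the inequality in (1).

Put $s=\min\{q_i(x),r_i\}$. The quantity $(s-c_i)/r_i$ is either nonpositive or at most $1-c_i/s\le1-c_i/q_i(x)$. This proves the upper bound on $W$. The lower bound follows from $c_i\ge q_i(\kappa)(1-\tau_i)$. ∎

**Lemma 10 (Planting a better reward).** *Suppose $C_S(\mathbf D')<\infty$, $\mathbf q\in Q$, and $x$ exceeds the benchmark of $\mathbf D'$. Let $D_i=(1-q_i)D_i'+q_i\delta_x$. Then*
$$\operatorname{Gap}_S(\mathbf D)\ge w(\mathbf q)-1+\mathbb E_{\mathbf D'}\Big[\big(1-\psi(M-x)\big)\prod_i(1-q_i)^{T_i}\Big]+C_S(\mathbf D).$$

*Proof.* We may assume $C_S(\mathbf D)<\infty$. The benchmark of $\mathbf D$ is $x$, so $W(\mathbf D)\ge w(\mathbf q)$ by Lemma 9.

Generate draws from $D_i$ by drawing from $D_i'$ and independently replacing each draw by $x$ with probability $q_i$. Run $S$ on both sets of draws with the same private randomness. Given the run on $\mathbf D'$, none of the draws it uses is replaced with probability $\prod_i(1-q_i)^{T_i}$. In that event the runs coincide, and the run on $\mathbf D$ loses utility $1-\psi(M-x)$. Otherwise its loss is nonnegative. ∎

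For a fixed allocation $A$ of finite expected cost, these lemmas give
$$\operatorname{Gap}(A)=\max_{\mathbf q\in Q}\mathbb E_A\,g(\mathbf T,\mathbf q).\tag{2}$$
Indeed, Lemma 9 gives "$\le$" because $\mathbf q(x)\in Q$ for $x\le\kappa$. Lemma 10 with $x\to\infty$ gives "$\ge$". The maximum exists by continuity and compactness.

**Lemma 11 (Ladder).** *Suppose $S$ has gap at most $\bar G<\infty$ on all instances supported on $[0,JL]$, where $J\ge1$ is an integer and $L>0$. There are such instances $\mathbf D^0,\dots,\mathbf D^J$, with $\mathbf D^0=(\delta_0,\dots,\delta_0)$, whose costs $C_j=C_S(\mathbf D^j)\le\bar G+1$ satisfy*
$$\bar G\ge\max_{\mathbf q\in Q}\mathbb E_{\mathbf D^{j-1}}g(\mathbf T,\mathbf q)+C_j-C_{j-1}-2e^{-L}\qquad(1\le j\le J).\tag{3}$$

*Proof.* The cost bound holds because $W\ge0$ and $u_\kappa\le1$. Obtain $\mathbf D^j$ from $\mathbf D^{j-1}$ by Lemma 10, using $x=jL$ and the maximizing $\mathbf q$. Under $\mathbf D^{j-1}$ we have $M\le(j-1)L$, so $\psi(M-x)\le2e^{-L}$. ∎

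*Proof (of Theorem 4).* If $\operatorname{Gap}(S)=\infty$, let $A$ draw nothing. Otherwise $C_S$ is bounded. Put $C_*=\inf_{\mathbf D}C_S(\mathbf D)$ and choose a sequence of instances whose costs tend to $C_*$. Let $A_j$ be the law of $\mathbf T$ on the $j$-th instance.

Apply Lemma 10 to that instance, bound the new cost below by $C_*$, and let $x\to\infty$. For every $\mathbf q\in Q$ this gives
$$\operatorname{Gap}(S)\ge w(\mathbf q)-1+\mathbb E_{A_j}\prod_i(1-q_i)^{T_i}+C_*.$$
The laws $A_j$ have bounded means, so a subsequence converges weakly to a law $A$ on $\mathbb Z_{\ge0}^k$. Its expected cost is at most $C_*$ by Fatou's lemma. The expectations of the bounded product converge. Hence $\operatorname{Gap}(S)\ge\mathbb E_Ag(\mathbf T,\mathbf q)$ for all $\mathbf q\in Q$, and (2) proves the first claim.

The formula for $V$ follows. The same compactness argument, applied to a minimizing sequence of allocations, shows that the minimum is attained.

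Finally, consider a policy with gap at most $\bar G\le1$ on $[0,R]$, and take $L=R/J$. Each maximum in (3) is at least $V$. Averaging over $j$ gives
$$\bar G\ge V+\frac{C_J-C_0}{J}-2e^{-L}\ge V-\frac2J-2e^{-R/J}.\qquad∎$$

**Remark 12 (A moderate range).** Let $k=1$, $\alpha=0.99$ and $c=0.001$. Suppose a policy has gap at most $0.21$ on $[0,20]$. Its cost on $\delta_0$ satisfies $C_0\le0.211$. Plant mass $p$ successively at $4,8,\dots,20$. Since $1-\psi(-4)>0.964$, Lemma 10 and Jensen's inequality give
$$C_j\le0.31-0.964\cdot0.99^{1000\,C_{j-1}}.$$
Thus $C_1\le0.195$, $C_2\le0.175$, $C_3\le0.144$, $C_4\le0.084$ and $C_5<0$, which is impossible. Hence $V_{20}\ge0.21$.

### A.2 Proofs of Theorem 5 and Corollary 6

From now on all costs equal $c$. Let $D$ be the law of the reward of one round, and let $q(x)=\mathbb P_D[v\ge x]$. Then $q(x)\ge\max_iq_i(x)\ge p$ for $x\le\kappa$. By Lemma 9, a policy that runs $T$ complete rounds satisfies
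$$\operatorname{Gap}_S(\mathbf D)\le\int\Big(\mathbb P[M<x]-\min\Big\{1,\frac c{q(x)}\Big\}+kc\,\mathbb ET\Big)\mu(dx).\tag{4}$$
In the other direction, average $g$ over the $k$ vectors $p\mathbf e_i$, where $\mathbf e_i$ is a unit vector. For any random allocation $\mathbf T$ of finite mean, this gives
$$\max_{\mathbf q\in Q}\mathbb E\,g(\mathbf T,\mathbf q)\ge\frac1k\sum_i\mathbb Ef(T_i).\tag{5}$$
Write $\phi_n(q)=(1-q)^n-c/q$, so that $f(n)=\phi_n(p)+kcn$.

**Lemma 13.** *If $n$ is an integer with $1/(kp)\le n\le N$, then $c<p$ and $\phi_n(q)<\phi_n(p)$ for all $q\in(p,1]$.*

*Proof.* By minimality of $N$, we have $\alpha^{n-1}>\Gamma$. In particular $c<p$. The derivative $\phi_n'(q)$ has the sign of $c-nq^2(1-q)^{n-1}$. It is negative at $p$, because $np^2\alpha^{n-1}>npkc\ge c$.

The function $q^2(1-q)^{n-1}$ is unimodal. So on $[p,1]$, the function $\phi_n$ first strictly decreases and then possibly increases. It remains to compare the endpoints:
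$$\phi_n(p)>\alpha\Gamma-\frac cp\ge-c=\phi_n(1).\qquad∎$$

**Lemma 14.** *Suppose that $0<y\le e^{-1/k}$ and $z\ge1$, or that $y=e^{-1/k}$ and $z>0$. Then*
$$y^z-\frac y{kz}\le y\Big(1-\frac1k\Big).$$
*The inequality is strict if $y<e^{-1/k}$ and $z>1$.*

*Proof.* We have
$$y^{z-1}\le e^{-(z-1)/k}\le\frac k{k+z-1}\le1-\frac{z-1}{kz}.$$
The last step is equivalent to $(k-1)(z-1)^2\ge0$. The first step is strict in the stated case. Multiply by $y$ and rearrange. ∎

*Proof (of Theorem 5 and Corollary 6).* Let $1/(kp)\le n\le N$. By (4) and Lemma 13, Best-of-$n$ has worst-case gap at most $f(n)$. Equality follows from (2) and (5). Theorem 4 and (5) give $V\ge f(N)$, which proves part (a).

For the corollary, Theorem 4 supplies a fixed allocation with no larger worst-case gap and $\frac1k\sum_i\mathbb ET_i\le n$. The linear interpolation of $f$ between integers is convex, and it is nonincreasing on $[0,N]$. By Jensen's inequality, the right side of (5) is at least $f(n)$.

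For part (b), put
$$q_*=\frac{kc}y=\max\{p,e^{1/k}kc\},\qquad v_*=y\ln\frac ey-\frac yk,\qquad n=\Big\lceil\frac{\ln(1/y)}{q_*}\Big\rceil.$$
For $q\ge p$, Lemma 14 applies with $z=q/q_*$ and gives $\phi_n(q)\le y(1-1/k)$. Also $(1-q)^n-1\le0$. Hence (4) bounds the gap of Best-of-$n$ by $y(1-1/k)+kcn\le v_*+q_*$.

The lower bound $V\ge v_*-q_*$ is trivial if $q_*\ge1$. Otherwise let $y'=-kc/\ln(1-q_*)$, which lies in $[(1-q_*)y,\,y]$. Averaging $g$ over the vectors $q_*\mathbf e_i$ gives
$$V\ge\min_{s\in\mathbb R}\{(1-q_*)^s+kcs\}-\frac yk=y'\ln\frac e{y'}-\frac yk\ge(1-q_*)\,y\ln\frac ey-\frac yk\ge v_*-q_*.\qquad∎$$

**Remark 15 (Atoms are not needed).** For $k=1$, the lower bound in Theorem 5(a) is also approached by log-concave location families of known shape. This uses the exponential example discussed in Section 1.1.

Fix $s>2/c$, and let $D_\theta$ be the law of $\theta-sE$ with $E\sim\mathrm{Exp}(1)$. Its benchmark is $\kappa=\theta-s\ell$, and its conditional law below $\kappa$ is $D_\kappa$. For a policy with finite costs, the coupling in Lemma 10 gives $\mathbb P_\theta[M<\kappa]=\mathbb E_\kappa\alpha^T$. The density is at most $1/s$, so Wald's identity bounds the expected utility obtained from rewards below $\kappa$ by $(2/s)\mathbb E_\theta T$. Hence
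$$\operatorname{Gap}_S(D_\theta)\ge\mathbb E_\kappa\alpha^T-\frac cp+\Big(c-\frac2s\Big)\mathbb E_\theta T.$$
Choose $\kappa$ to nearly minimize $\mathbb E_\kappa T$. The worst-case gap over the family is then at least $\min_n\{f(n)-2n/s\}$, which tends to $f(N)$ as $s\to\infty$.

### A.3 Proof of Theorem 7

Let $p=p(R)\le1/R$ be arbitrary. All limits are as $R\to\infty$, and all error terms are uniform over instances. Set
$$t=\ln\frac1\Gamma>\frac1k,\qquad\beta=\frac{kc}\ell=\Gamma-O(p),\qquad\omega=\begin{cases}\pi,&k=1,\\2\pi,&k\ge2.\end{cases}$$
The real minimizer of $f$ is $\nu=\ln(1/\beta)/\ell$, and $p\nu\to t$. With $V^\circ=f(\nu)$, we have
$$f(\nu-z/\ell)=V^\circ+\beta(e^z-1-z).\tag{6}$$
For $k=1$ we also have
$$c\nu-V^\circ=\Gamma-\beta\in[0,O(p)].\tag{7}$$
Since $kNp\to kt>1$, Theorem 5(a) and (6) give $V=V^\circ+O(p^2)$. It therefore suffices to prove
$$V^\circ-V_R=(1+o(1))\,2\omega^2\,\Gamma(\ln R/R)^2.$$

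#### Lower bound on $V_R$

Fix $\varepsilon>0$, and put
$$L=2\ln R,\qquad J=\lfloor R/L\rfloor,\qquad\delta=\frac{(1+\varepsilon)^2\omega^2}{2J^2}.$$
Suppose some policy has gap at most $\bar G=V^\circ-\beta\delta-2e^{-L}$ on $[0,R]$. Apply Lemma 11, and write $\bar n_j=C_j/(kc)$ and $z_j=\ell(\nu-\bar n_j)$.

By (5) and Jensen's inequality, the maximum in (3) is at least $f(\bar n_{j-1})$. Also $C_j-C_{j-1}=-\beta(z_j-z_{j-1})$. So (3) and (6) give
$$z_j\ge e^{z_{j-1}}-1+\delta\qquad(1\le j\le J).$$
In particular $z_1\ge-1$. Since costs are nonnegative, $z_j\le\ell\nu\le t+1$ for large $R$.

If $k=1$, the constant instance $\mathbf D^0$ gives more. Its gap is at least $c\bar n_0-c$, and $\bar G\le c\nu$ by (7). Thus $z_1\ge z_0\ge-\ell$.

Define $x_1=-\ell$ if $k=1$ and $x_1=-1$ otherwise. Let
$$x_{j+1}=x_j+\Delta(x_j),\qquad\Delta(x)=e^x-1-x+\delta>0.$$
By induction, $x_j\le z_j\le t+1$ for $j\le J$. We show that this sequence cannot stay bounded for so long. Fix a small $\theta>0$.

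If $|x_j|>\theta$, then $\Delta(x_j)\ge\theta^2/3$. There are therefore only $O_\theta(1)$ such indices $j\le J$.

If $|x_j|\le\theta$ and $R$ is large, then $[x_j,x_{j+1}]\subset[-\theta,2\theta]$, where $|\Delta'|\le3\theta$. For $x\in[x_j,x_{j+1}]$ we get
$$(1-\theta)(x^2/2+\delta)\le\Delta(x)\le(1+3\theta)\Delta(x_j).$$
So the integral of $1/(x^2/2+\delta)$ over this interval is at least $(1-\theta)/(1+3\theta)$.

The intervals have disjoint interiors, and $\int_0^\infty dx/(x^2/2+\delta)=\pi/\sqrt{2\delta}$. Hence
$$J\le O_\theta(1)+\frac{1+3\theta}{1-\theta}\int_{x_1}^\infty\frac{dx}{x^2/2+\delta}\le O_\theta(1)+\frac{1+3\theta}{1-\theta}\Big(\frac\omega{\sqrt{2\delta}}+\frac\ell\delta\Big).$$
Here $\omega/\sqrt{2\delta}=J/(1+\varepsilon)$ and $\ell/\delta=O(pJ^2)=o(J)$. For small $\theta$ and large $R$ this is a contradiction. Therefore
$$V^\circ-V_R\le\beta\delta+2R^{-2}=\big((1+\varepsilon)^2+o(1)\big)\,2\omega^2\Gamma(\ln R/R)^2,$$
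and $\varepsilon$ was arbitrary.

#### The weights

**Lemma 16 (Monotone extrapolation).** *Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and let $p\to0$ with $mp\to\lambda$. There are constants $d$ and $B$ such that the following eventually holds. There are weights $a_0,\dots,a_d$ with $\sum_ja_j=1$ and $\sum_j|a_j|\le B$ for which*
$$K(s)=\sum_{j=0}^da_j\,\mathbb P[\mathrm{Bin}(m,s)>j]$$
*has these properties on $[0,1]$:*

*(i) $K$ is nondecreasing, $K(0)=0$, $K(p)\ge1-\varepsilon$ and $K(s)\le Bs/p$.*

*(ii) $\sum_j|a_j|\,\mathbb P[\mathrm{Bin}(m,s)\le j]\le B\big(K(s+p(1-s))-K(s)\big)$.*

*Proof.* Polynomials are dense in $L^2([0,\infty),e^{-z}dz)$, by completeness of the Laguerre polynomials. Approximate $\mathbf 1_{[0,\lambda]}$ by a polynomial, square it, add a small positive constant and normalize. This yields a polynomial $P(z)=\sum_{j=0}^dP_jz^j$, positive on $[0,\infty)$ and with $P_d>0$, such that
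$$\int_0^\infty P(z)e^{-z}dz=1,\qquad\int_0^\lambda P(z)e^{-z}dz>1-\varepsilon.$$
The ratio $P(z)/\sum_j|P_j|z^j$ is continuous and positive on $[0,\infty)$, and it tends to $1$ at infinity. It is therefore at least some $\eta>0$.

Define
$$a_j=\frac{P_jm^j}{Z\binom{m-1}j},\qquad Z=\sum_j\frac{P_jm^j}{\binom{m-1}j}\longrightarrow\sum_jj!\,P_j=1.$$
The derivative of $\mathbb P[\mathrm{Bin}(m,s)>j]$ is $b_j(s)=m\binom{m-1}js^j(1-s)^{m-1-j}$, and $b_j\le m$. For $s<1$,
$$K'(s)=\frac mZ(1-s)^{m-1}P\Big(\frac{ms}{1-s}\Big)\ge\eta\sum_j|a_j|b_j(s).\tag{8}$$
So $K$ is nondecreasing. Integrating (8) gives $\sum_j|a_j|\le1/\eta$, and hence $K(s)\le ms/\eta$. The substitution $z=ms$ shows that $K(p)\to\int_0^\lambda P(z)e^{-z}dz$. This proves (i).

For (ii), take $m$ independent uniform points in $[0,1]$. If at most $j$ lie in $[0,s]$, then at least $m-d$ lie above $s$. Each of those falls in $(s,s+p(1-s)]$ independently with probability $p$. Thus
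$$\int_s^{s+p(1-s)}b_j\ge\mathbb P[\mathrm{Bin}(m,s)\le j]\;\mathbb P[\mathrm{Bin}(m-d,p)>d].$$
The last factor has a positive Poisson limit. Combine this with (8) and take $B$ large enough. ∎

#### Upper bound on $V_R$

Fix $\varepsilon\in(0,1/4)$. In Algorithm 1, use the weights from Lemma 16 with $\lambda=t/2$, and set
$$L=(2-\varepsilon)\ln R,\qquad\rho=\frac{(1-3\varepsilon)\,\omega L}{(1+2\varepsilon)R},\qquad h(y)=\rho\cot\Big(\frac\omega2\cdot\frac{(1+\varepsilon)R-y}{(1+2\varepsilon)R}\Big).$$
Constants below may depend on $\varepsilon$. For $y\in[0,R]$, the argument of the cotangent stays in a fixed compact subset of $(0,\omega/2)$. Therefore
$$|h|=O(\rho),\qquad h'=\frac{\rho^2+h^2}{2(1-3\varepsilon)L}=O(\rho/R).\tag{9}$$
When $k=1$, $h(0)$ is a positive constant multiple of $\rho$. Note also that $\rho\to0$ and $p=o(\rho)$.

Since $|H|=O(\rho)$, the budget $T$ lies between deterministic integers $n_-$ and $n_+$ with $pn_\pm\to t$. In particular $T\ge m$ for large $R$, so the algorithm is well defined. Because $\mathbb P[X_j\ge y]=\mathbb P[\mathrm{Bin}(m,q(y))>j]$,
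$$\mathbb E_DH=h(0)+\int_0^Rh'(y)K(q(y))\,dy\ge h(0).\tag{10}$$

We will show that on every instance supported on $[0,R]$,
$$\operatorname{Gap}_S(\mathbf D)\le V^\circ-(1-o(1))\,\beta\rho^2/2.\tag{11}$$
Letting $\varepsilon\to0$ then completes the proof of the theorem.

**Step 1: Bounding Weitzman's payoff.** Uniformly for $n\in[n_-,n_+]$ and $z$ near $1$,
$$\frac d{dz}\phi_n(pz)\longrightarrow-t\,\Gamma^z+\frac\Gamma{kz^2}.$$
The limit is negative at $z=1$. Fix $\zeta>0$ so small that it is negative on $[1,1+\zeta]$ and that $2B\zeta\le\varepsilon$. Put $p_+=(1+\zeta)p$. For large $R$, the function $\phi_n$ decreases on $[p,p_+]$, and $\phi_n(p)-\phi_n(p_+)$ is at least a positive constant.

Except in case (c) below, we construct a function $\chi$ such that $W\le\int(1-\chi)\,d\mu$ and
$$(1-q(x))^n-\chi(x)\le\phi_n(p)-\xi\,\mathbf 1\{q(x)\ge p_+\}\tag{12}$$
for all $x\le\kappa$ and $n\in[n_-,n_+]$. Here $\xi>0$ is a constant independent of the instance.

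*(a) $k\ge2$.* Take $\chi(x)=c/q(x)$, as in (4). The case $q(x)<p_+$ follows from monotonicity. Uniformly for $1+\zeta\le z\le1/p$,
$$\phi_n(pz)\le\Gamma^z-\frac\Gamma{kz}+o(1).$$
By Lemma 14, $\Gamma^z-\Gamma/(kz)$ is strictly below $\Gamma(1-1/k)$ for $z>1$. Its limit at infinity is $0$, which is also strictly below that value. It is therefore below it by a positive constant on $[1+\zeta,\infty)$. Since $\phi_n(p)\to\Gamma(1-1/k)$, this gives (12).

For $k=1$ we have $W=\tau_1$ and $r:=r_1\ge p>c$.

*(b) $k=1$ and $r\le p_+$.* By (1), we may take $\chi(x)=c/\min\{q(x),p_+\}$. The left side of (12) is at most $\phi_n(\min\{q(x),p_+\})$, so (12) holds.

*(c) $k=1$ and $r>p_+$.* Here we prove (11) directly. Since $pn_-\to t>1$, for large $R$ we have
$$r(1-r)^{n_-}\le re^{-rn_-}\le p_+e^{-p_+n_-}\le p\,e^{-t}=c.$$
So the convex function $s\mapsto(1-s)^{n_-}+(s-c)/r-1$ is nonpositive at $0$ and at $r$, and hence on $[0,r]$. Use this with $s=\min\{q(x),r\}$ in (1), noting that $\mathbb P[M<x]\le(1-s)^{n_-}$. Together with (7) and (10), it gives
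$$\operatorname{Gap}_S(\mathbf D)\le c\,\mathbb ET=c\nu-\beta\,\mathbb EH\le V^\circ+O(p)-\beta h(0)=V^\circ-\Omega(\rho).$$
This is stronger than (11).

**Step 2: The gap at one threshold.** In cases (a) and (b), we have $\operatorname{Gap}_S(\mathbf D)\le\int G\,d\mu$, where
$$G(x)=\mathbb P[M<x]-\chi(x)+kc\,\mathbb ET.$$
If $q(x)\ge p_+$, then (12) with $n=n_-$ gives
$$G(x)\le V^\circ-\xi+o(1)\le V^\circ-\xi/2.\tag{13}$$

Now let $x\le\kappa$ satisfy $q(x)<p_+$, so that $0<x\le R$. Let $D'$ be $D$ conditioned on $v<x$. Its tail function is
$$\tilde q(y)=\frac{[q(y)-q(x)]_+}{1-q(x)}\le q(y).$$
The budget depends only on the first batch and the rounding. Conditioning on that batch lying below $x$ gives
$$\mathbb P_D[M<x]=(1-q(x))^m\,\mathbb E_{D'}(1-q(x))^{T-m}=\mathbb E_{D'}(1-q(x))^T.$$
By (12) and the unbiased rounding,
$$G(x)\le\mathbb E_{D'}f(T)-\beta I(x),\qquad I(x):=\mathbb E_DH-\mathbb E_{D'}H.$$
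By (10),
$$I(x)=\int_0^Rh'(y)\big(K(q(y))-K(\tilde q(y))\big)\,dy,\tag{14}$$
and the integrand is nonnegative. Rounding changes $\ell(\nu-T)$ from $H$ by at most $\ell=o(\rho)$. So (6) gives
$$\mathbb E_{D'}f(T)=V^\circ+\frac\beta2\,\mathbb E_{D'}H^2+o(\rho^2).$$

We next show that the fluctuations of $H$ cost only a vanishing fraction of the gain $I(x)$. Under $D'$ every $X_j$ is below $x$. For $y\le x$ we have $q(y)\ge\tilde q(y)+p(1-\tilde q(y))$. Lemma 16(ii) therefore gives
$$\mathbb E_{D'}|H-h(x)|\le\int_0^xh'(y)\sum_j|a_j|\,\mathbb P_{D'}[X_j<y]\,dy\le B\,I(x).$$
Since $|H+h(x)|=O(\rho)$, it follows that $\mathbb E_{D'}H^2\le h(x)^2+O(\rho)I(x)$. Altogether,
$$G(x)\le V^\circ+\beta\Big(\frac{h(x)^2}2-(1-o(1))I(x)\Big)+o(\rho^2).\tag{15}$$
In particular, (13) and (15) show that $G(x)\le V^\circ+O(\rho^2)$ for all $x\le\kappa$.

**Step 3: Averaging over thresholds.** Suppose first that $q(\kappa-L)\ge p_+$. Then (13) holds on $(-\infty,\kappa-L]$, which has $\mu$-mass at least $e^{-L}=R^{-2+\varepsilon}$. Hence
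$$\operatorname{Gap}_S(\mathbf D)\le V^\circ+O(\rho^2)-\frac\xi2R^{-2+\varepsilon}.$$
This implies (11), because $\rho^2=o(R^{-2+\varepsilon})$.

Suppose instead that $q(\kappa-L)<p_+$, so that $[\kappa-L,\kappa]\subset(0,R]$. For $x,y$ in this interval, $q(y)\ge p$ and $\tilde q(y)\le2\zeta p$. By Lemma 16(i),
$$K(q(y))-K(\tilde q(y))\ge1-\varepsilon-2B\zeta\ge1-2\varepsilon.$$
By (9), $h(y)^2=h(x)^2+o(\rho^2)$. Restricting (14) to this interval and using (9) again gives
$$I(x)\ge(1-o(1))\,\frac{1-2\varepsilon}{1-3\varepsilon}\cdot\frac{\rho^2+h(x)^2}2.$$
So (15) yields $G(x)\le V^\circ-\beta\rho^2/2+o(\rho^2)$ throughout $[\kappa-L,\kappa]$. The remaining thresholds have $\mu$-mass at most $2e^{-L}=o(1)$ and satisfy $G\le V^\circ+O(\rho^2)$. This proves (11), and hence Theorem 7. ∎

### A.4 Proof of Theorem 8

Here $k$, $p$ and $c$ are fixed, and $V=f(N)$ by Theorem 5(a).

**Lower bound on $V_R$.** Since $\alpha^N<\Gamma<\alpha^{N-1}$, the convex function $f$ has the unique integer minimizer $N$. So there is $\theta\in(0,1)$ with $f(n)\ge V+\theta kc\,|n-N|$ for all integers $n\ge0$.

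Take $L=\sqrt R$ and $J=\lfloor\sqrt R\rfloor$. Suppose a policy has gap at most $V-2e^{-L}-kc\delta$ on $[0,R]$, where $\delta>0$. In Lemma 11 put $z_j=N-C_j/(kc)$. Then $|z_j|\le N+2/(kc)$, and (3) and (5) give
$$z_j\ge z_{j-1}+\theta|z_{j-1}|+\delta.$$
Let $j=\lfloor J/2\rfloor$. If $z_j\ge0$, iterating forward gives $z_J\ge\delta(1+\theta)^{J-j-1}$. If $z_j<0$, then $z_{j-1}<-\delta$, and iterating backward gives $|z_0|\ge\delta(1+\theta)^{j-1}$. In both cases $\delta=O((1+\theta)^{-J/2})$. Hence $V-V_R\le e^{-\Omega(\sqrt R)}$.

**Upper bound on $V_R$.** Put
$$\zeta=\frac{kcp}4,\qquad b=\ln\frac1\zeta,\qquad L=b\sqrt R,\qquad h(y)=\exp\Big(\frac y{\sqrt R}-(b+2)\sqrt R\Big).$$
Since $kc<p\alpha$, we have $p+\zeta<1$ and $0<h<1$ on $[0,R]$. Let $v$ be the reward of the first round. Run $N-1$ rounds in total with probability $h(v)$, and $N$ rounds otherwise.

For $x\le\kappa$, write $q=q(x)$. The integrand in (4) equals
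$$\phi_N(q)+kcN+q(1-q)^{N-2}\,\mathbb E[h(v)\mathbf 1\{v<x\}]-kc\,\mathbb Eh(v).$$
As $\mathbb Eh(v)\ge p\,h(\kappa)$, this is at most
$$V-\big(\phi_N(p)-\phi_N(q)\big)+\mathbb E[h(v)\mathbf 1\{v<\kappa\}]-4\zeta h(\kappa).$$
By Lemma 13, $\phi_N(p)-\phi_N(q)$ is nonnegative, and it is at least a constant $\xi>0$ when $q\ge p+\zeta$.

If $q(\kappa-L)\ge p+\zeta$, the gap is at most
$$V-\xi e^{-L}+h(R)=V-(\xi-o(1))\,e^{-b\sqrt R}.$$
Otherwise $\mathbb P[\kappa-L\le v<\kappa]\le\zeta$, while $h(v)\le\zeta h(\kappa)$ for $v<\kappa-L$. Thus $\mathbb E[h(v)\mathbf 1\{v<\kappa\}]\le2\zeta h(\kappa)$, and the gap is at most
$$V-2\zeta h(\kappa)\le V-2\zeta\,e^{-(b+2)\sqrt R}.$$
The two cases together give $V-V_R\ge e^{-O(\sqrt R)}$. ∎
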